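\documentclass[11pt]{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\out}{{\mathrm{out}\hbox{-}\mathrm{div}}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\GScat}{\mathrm{GS/cat}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Outer Diversity Thresholds for the\\ Arrow and Gibbard--Satterthwaite Theorems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract:}
Outer diversity measures how close a domain of rankings comes, in swap distance, to a random vote. We determine how large it can be, as the number of candidates grows, before the classic impossibility theorems apply. For two or more voters, the limit is $\frac12+\frac{\ln 2}{8+4\ln 2}\approx 0.564$ for domains with an anonymous Arrovian rule, and $\frac7{12}$ for domains with an anonymous, unanimous, strategyproof rule on every subset of candidates. Both values exceed the limit for Condorcet domains, which is $\frac12$. Arrow's theorem sets in abruptly: With sufficiently many candidates, if a domain exceeds the first value by any fixed margin, then under every Arrovian rule a single voter dictates more than $\frac1{61}$ of all pairs of candidates.
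\end{quote}

\section{Introduction}

We ask how diverse a preference domain can be if it is to escape the impossibility theorems of social choice. We first explain the question informally and relate it to the search for diverse Condorcet domains.

When voters may rank three or more candidates in any way, each rule that aggregates their votes into a ranking pair by pair, respecting unanimity, has a dictator \citep{arrow}. So does each unanimous, strategyproof rule for choosing a winner \citep{gibbard,satterthwaite}. The standard remedy is to allow only the votes from some \emph{domain}. This has a price, because a voter whose ranking is not allowed must settle for a different one. \emph{Outer diversity}, due to \citet{structured}, expresses the price as a number. It is $1$ if nobody has to compromise, and $0$ if the best allowed vote reverses, on average, half of the comparisons of a random ranking.

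\citet{source} proposed to maximize this number over \emph{Condorcet domains}, on which the majority relation is transitive. They showed that the outer diversity of the group-separable caterpillar domain, $\GScat$, tends to $\frac12$, and gave numerical evidence that no Condorcet domain does better. They left open whether the outer diversity of Condorcet domains is bounded away from~$1$. Majority voting, however, is only one way to aggregate votes. To learn what it costs to escape the impossibility theorems, one has to optimize over all domains and all rules together.

Domains with nondictatorial Arrovian rules were characterized by \citet{kalaimuller}. \citet{blairmuller} treated rules in which every voter has some power, and \citet{stv} treated anonymous monotonic ones. \citet{dasgupta} showed that, among anonymous and neutral rules, majority is in a precise sense the one that works on the most domains. These results tell which domains are admissible, but not how well such domains can cover the space of votes. Extremal work has mostly concerned the sizes and the local richness of domains \citep{raz,local,large}, while the quantitative impossibility theorems of \citet{kalai} and \citet{mosselracz} allow all votes and bound the probability of a paradox.

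Some care is needed in posing the question. Suppose that we only require two given candidates to be adjacent. Then one voter may order these two and another voter may decide everything else. Formally there is no dictator, and the outer diversity tends to $1$. For this reason we measure \emph{how many} pairs of candidates a voter controls.

\paragraph{Contributions.}
Let
\[
  \alpha=\frac12+\frac{\ln 2}{8+4\ln 2}=0.5643\ldots
\]
We find the limit, as the number of candidates grows, of the highest outer diversity compatible with each of the following requirements. In the second and fourth rows the number of voters is any $n\ge2$.
\begin{center}
\begin{tabular}{lc}
\toprule
Requirement on the domain & Limit\\
\midrule
Condorcet domain & $1/2$\\
There is an anonymous Arrovian rule & $\alpha$\\
The two-thirds majority relation is always acyclic & $\alpha$\\
Every agenda has an anonymous, unanimous, strategyproof rule & $7/12$\\
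\bottomrule
\end{tabular}
\end{center}
Our main result, Theorem~\ref{thm:arrow}, also says what happens beyond the first two limits. Take any Arrovian rule on a domain with many candidates and outer diversity $d>\frac12$. Up to a vanishing error, there is one coalition of voters each of whom holds a veto on the same fraction $(2d-1)^2$ of all pairs. If $d$ exceeds $\alpha$ by a fixed margin, then one voter dictates this fraction of the pairs. Thus the unavoidable share of a dictator jumps at $\alpha$ from zero to more than $\frac1{61}$. None of these bounds depends on the number of voters.

The lower bounds come from two explicit families of domains. For the upper bounds, we show that on a random sample of candidates an arbitrary domain is about as diverse as a part of it in which the candidates are positioned independently. The axioms restrict how the possible positions may interleave, and this leads to a weighted Tur\'an-type problem that we solve. Three technical proofs are deferred to Appendix~\ref{app}.

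\section{Preliminaries}

We write $[n]$ for $\{1,\ldots,n\}$. Let $C$ be a set of $m\ge2$ candidates. A \emph{vote} is a strict linear order on $C$, and $\calL(C)$ is the set of all votes. We abbreviate $a\succ b\succ c$ to $abc$.

\subsection{Domains}

A \emph{domain} is a nonempty set $D\subseteq\calL(C)$, common to all voters, and $D|_A$ is the set of restrictions of its votes to $A\subseteq C$. A pair of candidates is \emph{contested} if both of its orders occur in $D$. A triple is \emph{free} if all six of its orders occur. We call $D$ a \emph{Condorcet domain} if the majority relation of any odd number of votes from $D$ is transitive. For $\varphi\in[\frac12,1)$, we call $D$ \emph{$\varphi$-acyclic} if, for any collection of votes from $D$, the relation ``more than a fraction $\varphi$ of the voters prefer $a$ to $b$'' has no cycle.

A word in which every candidate appears twice defines a domain: Its votes arise by keeping one copy of each candidate and reading from left to right. For a list $I$ of candidates, let $\bar I$ be its reverse.
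\begin{description}
\item[Caterpillar ($\GScat$).] This is the domain of the word $I\bar I$, where $I$ lists all of $C$. It is a Condorcet domain.
\item[Double Caterpillar.] This is the domain of a word $IJ\bar I\bar J$, where the lists $I$ and $J$ partition $C$.
\item[Riffle.] This is the domain of the word $c_1\cdots c_m\,c_1\cdots c_m$. Its votes are the inverse riffle shuffles of $c_1\cdots c_m$.
\end{description}

\subsection{Rules}

A rule is \emph{anonymous} if permuting the voters never changes its outcome. We use two kinds of rules.
\begin{description}
\item[Arrovian Rules.] A function $f\colon D^n\to\calL(C)$ is \emph{Arrovian} if its order on each pair of candidates depends only on the voters' orders on that pair, and agrees with them when they are all equal.
\item[Choice Rules.] A \emph{choice rule} for a nonempty \emph{agenda} $A\subseteq C$ is a function from $(D|_A)^n$ to $A$. It is \emph{unanimous} if it selects a candidate whenever all voters rank that candidate first. It is \emph{strategyproof} if no voter can get a better outcome by reporting a different vote from $D|_A$.
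\end{description}

Fix an Arrovian rule. For a contested pair $\{a,b\}$, let $W_{ab}$ be the family of sets $X\subseteq[n]$ such that the outcome has $a\succ b$ when exactly the voters in $X$ do. Then $X\in W_{ab}$ if and only if $[n]\setminus X\notin W_{ba}$. A voter is \emph{pivotal} for the pair if adding this voter to some set changes its membership in $W_{ab}$.

A nonempty coalition $O\subseteq[n]$ \emph{rules} a contested pair $\{a,b\}$, with \emph{default} $a\succ b$, if
\[
  W_{ba}=\{X: O\subseteq X\},\qquad\text{or, equivalently,}\qquad W_{ab}=\{X:X\cap O\ne\emptyset\}.
\]
So each member of $O$ can veto $b\succ a$, and the other voters have no say. As $O$ is the set of pivotal voters, each pair is ruled by at most one coalition. If $|O|=1$, then its member \emph{dictates} the pair.

We use the classic theorems for three candidates only. On a free triple, every Arrovian rule has a voter who dictates all three pairs \citep{arrow}. If the agenda is a free triple, then every unanimous, strategyproof choice rule always selects the top candidate of one fixed voter \citep{gibbard,satterthwaite}.

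\subsection{Outer Diversity}

Let $\swap(u,v)$ be the number of pairs that votes $u$ and $v$ order differently. For $u$ uniform in $\calL(C)$, the \emph{outer diversity} of $D$ is
\[
  \out(D)=1-2\,\E\Big[\min_{v\in D}\swap(u,v)\Big]\Big/\binom m2 .
\]
We generate $u$ by sorting the candidates in increasing order of independent uniform numbers $U_x\in[0,1]$. If a vote $v\in D$ is chosen as a function of these numbers, then its \emph{agreement} on a pair is $2\PP(u\text{ and }v\text{ order the pair alike})-1$. Hence $\out(D)$ is the highest achievable average agreement over all pairs. We have $\out(\GScat)\ge\frac12$ for every $m$ \citep{structured}.

\section{Domains That Are More Diverse Than the Caterpillar}

Consider the domain of a word. Give each candidate $x$ a threshold $\theta_x=\frac12+s_x\in[0,1]$, and keep the first copy of $x$ exactly when $U_x<\theta_x$. If $x$ and $y$ appear in the word as $xyyx$, then $x\succ y$ exactly when $U_x<\theta_x$. The agreement on this pair is
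\begin{equation}\label{eq:nested}
  2\int_0^{\theta_x}(1-2z)\,dz=2\theta_x(1-\theta_x)=\tfrac12-2s_x^2 .
\end{equation}
If they appear as $xyxy$, then $y\succ x$ exactly when $U_x\ge\theta_x$ and $U_y<\theta_y$. The agreement is
\begin{equation}\label{eq:cross}
  2\,\E\big[\sgn(U_x-U_y)\,\mathbf 1_{U_x\ge\theta_x}\mathbf 1_{U_y<\theta_y}\big]
  =2(1-\theta_x)\theta_y-2\max(\theta_y-\theta_x,0)^2 .
\end{equation}
For $s_x\le s_y$ this equals $\Phi(s_x,s_y)$, where
\[
  \Phi(s,s')=\tfrac12+|s-s'|+2ss'-2s^2-2s'^2 .
\]
A nested pair never has agreement above $\frac12$, but an interleaved pair with unequal thresholds can. Both of our constructions use this gain.

\begin{theorem}\label{thm:double}
Every double caterpillar domain is $\frac23$-acyclic and has an anonymous Arrovian rule for each number of voters. For every $m\ge2$, some double caterpillar domain over $m$ candidates has outer diversity at least $\alpha$.
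\end{theorem}
\begin{proof}
Say that a member of $I$ is \emph{moved} if we keep its second copy, and a member of $J$ is moved if we keep its first copy. Let $v_M$ be the vote in which exactly the set $M$ is moved. Define the \emph{key} of a pair as follows. If both candidates are on the same list, it consists of the earlier one. Otherwise it consists of both. Then $v_M$ reverses a pair, relative to $v_\emptyset$, if and only if $M$ contains its key.

Given votes $v_{M_1},\ldots,v_{M_n}$, output $v_{M_1\cap\cdots\cap M_n}$. This vote reverses a pair exactly when all the voters do. Hence the rule is well defined, anonymous, and Arrovian.

Next, let $M$ consist of the candidates moved by more than $\frac23$ of the voters. If more than $\frac23$ of the voters reverse a pair, then $M$ contains its key. If $M$ contains the key, then more than $\frac13$ of the voters reverse the pair, because a key has at most two members. So $v_M$ extends the two-thirds majority relation, which is therefore acyclic.

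To bound the outer diversity, we choose the domain at random. Let $L=\ln2$ and $\tau=1/(4+2L)$. Independently, each candidate $x$ joins $I$ or $J$ by a fair coin toss and draws $z_x$ uniformly from $[0,1]$. Both lists are sorted by decreasing $z_x$. Put $t_x=\tau/(1+z_x)$, and let $s_x=-t_x$ on $I$ and $s_x=t_x$ on $J$. By \eqref{eq:nested}, a pair from the same list has expected agreement $\frac12-4\E[z_xt_x^2]$. By \eqref{eq:cross}, a pair from different lists has expected agreement $\frac12+2\E t_x-2(\E t_x)^2-4\E t_x^2$. The average of the two is
\[
  \tfrac12+\E t_x-(\E t_x)^2-2\E[(1+z_x)t_x^2]=\tfrac12+L\tau-(L^2+2L)\tau^2=\alpha .
\]
Thus some outcome of the random choice has outer diversity at least $\alpha$.
\end{proof}

\begin{theorem}\label{thm:riffle}
For every $m\ge2$, the riffle domain has outer diversity at least $\frac7{12}$. It has an anonymous, unanimous, strategyproof choice rule for each agenda and each number of voters.
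\end{theorem}
\begin{proof}
Draw the $s_x$ independently and uniformly from $[-\frac14,\frac14]$, and index the candidates by increasing $s_x$. Each pair has expected agreement $\E\,\Phi(s_x,s_y)=\frac12+\frac16-\frac4{48}=\frac7{12}$. All indexings give isomorphic domains, so the first claim follows.

Let $c$ be the member of the agenda with the lowest index. Among the members that all voters prefer to $c$, select the one with the lowest index. If there is none, select $c$. Every riffle vote ranks the members that it prefers to $c$ by increasing index. Fix a voter, and let $B$ consist of $c$ and the members that all the other voters prefer to $c$. Each report of our voter leads to an outcome in $B$, and the truthful one leads to this voter's favorite in $B$. Hence the rule is strategyproof and unanimous. It is clearly anonymous.
\end{proof}

\section{Asymptotic Limits on Outer Diversity}

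We now show that both constructions are asymptotically optimal. We first develop tools that apply to all domains, and then we consider each requirement in turn.

\subsection{Independent Placements}

A \emph{placement} with $q$ cells gives each candidate $x$ a nonempty \emph{type} $T_x\subseteq[q]$ and a random pair $(U_x,Z_x)$, where $U_x$ is uniform in $[0,1]$ and $Z_x\in T_x$. The pairs of different candidates are independent. One should think of $Z_x$ as the approximate position of $x$ in a vote. For distinct $x,y$ and for $S\subseteq C$, let
\[
  g(x,y)=2\,\PP\big((U_x-U_y)(Z_x-Z_y)>0\big)-1,\qquad G(S)=\sum_{x,y\in S,\ x\ne y}g(x,y),
\]
where the sum is over ordered pairs. A domain $D$ \emph{realizes} $S$ if, for every choice of cells $z_x\in T_x$ for $x\in S$, some vote in $D$ has $x\succ y$ whenever $z_x<z_y$.

The next lemma reduces arbitrary domains to placements. Its proof uses the conditioning technique of \citet{montanari} and \citet{rt}.

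\begin{lemma}\label{lem:sample}
For every $\varepsilon\in(0,1)$ and positive integer $r$, there are integers $q$, $k\ge2^q/\varepsilon$, and $m_0$ such that each domain $D$ over $m\ge m_0$ candidates has a placement with $q$ cells with the following property. Given independent, uniformly random candidates $x_1,\ldots,x_k$, one can choose a possibly empty set $S\subseteq\{x_1,\ldots,x_k\}$ so that:
\begin{enumerate}
\item $D$ realizes $S$, and each type that occurs in $S$ has at least $r$ members in $S$;
\item $\E\,G(S)\ge(\out(D)-\varepsilon)k^2$.
\end{enumerate}
\end{lemma}

A type is \emph{wide} if it has at least three cells. In a realized set, any three members of a wide type form a free triple. Two types, or two candidates of these types, are \emph{entangled} if each type has a cell strictly between two cells of the other. A type is entangled with itself exactly when it is wide.

Distinct entangled types $T,T'$ \emph{cross}: After possibly exchanging them, there are cells
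\begin{equation}\label{eq:alt}
  a<a'<b<b'\qquad\text{with } a,b\in T\text{ and }a',b'\in T'.
\end{equation}
Indeed, let $z\in T$ and $z'\in T'$ witness the entanglement. If $z'<z$, then we take $\min T<z'<z<\max T'$, and the case $z<z'$ is symmetric. If every choice of witnesses has $z=z'$, then the two minima are equal, since otherwise the larger one would be another witness. The same goes for the maxima, and so $T=T'=\{\min T,z,\max T\}$.

The three constants come from the following extremal result.

\begin{lemma}\label{lem:extremal}
For every placement, the following hold.
\begin{enumerate}
\item If $x$ and $y$ are not entangled, then $g(x,y)\le\frac12$.
\item If no member of $S$ has a wide type, then $G(S)\le\frac7{12}|S|^2$.
\item If, in addition, no three members of $S$ are pairwise entangled, then $G(S)\le\alpha|S|^2$.
\end{enumerate}
\end{lemma}

\subsection{Arrovian Rules}

For an Arrovian rule and a coalition $O$, let $p_O$ be the fraction of all $\binom m2$ pairs that $O$ rules. Let $p$ be the largest of these fractions, and let $p_1$ be the largest one with $|O|=1$.

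\begin{theorem}\label{thm:arrow}
For every $\varepsilon>0$ there is $m_0$ such that, for each domain $D$ over at least $m_0$ candidates, each number of voters, and each Arrovian rule on $D$,
\[
  \out(D)\le\frac{1+\sqrt p}{2}+\varepsilon
  \qquad\text{and}\qquad
  \out(D)\le\max\Big\{\alpha,\ \frac{1+\sqrt{p_1}}2\Big\}+\varepsilon .
\]
\end{theorem}

We need two lemmas about a fixed Arrovian rule on $D$. The first is the part of the usual proof of Arrow's theorem that survives when one order is missing.

\begin{lemma}\label{lem:five}
Suppose that $D|_{\{a,b,c\}}$ contains all orders except possibly $abc$. Then $W_{ab}=W_{cb}$. Moreover, if voter $d$ is pivotal for $\{a,b\}$, then every set containing $d$ belongs to $W_{ca}$.
\end{lemma}
\begin{proof}
If the voters in $X$ report $acb$ and the others report $bac$, then the outcome has $a\succ c$. So $X\in W_{cb}$ implies $X\in W_{ab}$. The orders $cab$ and $bca$ give the converse. Write $W=W_{ab}=W_{cb}$.

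Choose $X$ such that exactly one of $X$ and $X\cup\{d\}$ is in $W$. Let $d$ report $cba$, let each voter in $X$ report $acb$ or $cab$, and let each remaining voter report $bac$ or $bca$. Then $a\succ b$ is supported exactly by $X$, and $c\succ b$ exactly by $X\cup\{d\}$. The supporters of $c\succ a$ can form any set containing $d$. If $X\in W$, then the outcome is $abc$ even when all voters prefer $c$ to $a$, which is impossible. So $X\cup\{d\}\in W$ and the outcome is always $cba$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $D$ realize $S$, and let distinct types $T,T'$ satisfy \eqref{eq:alt}. Let $I$ and $J$ be their sets of members in $S$, with $|I|,|J|\ge2$. Then there are $i_0\in I$, $j_0\in J$, and a coalition $O$ such that:
\begin{enumerate}
\item for all $(i,j)\in I\times J$ other than $(i_0,j_0)$, $O$ rules $\{i,j\}$ with default $i\succ j$;
\item $O$ rules all pairs within $I$ that contain $i_0$, and all pairs within $J$ that contain $j_0$.
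\end{enumerate}
\end{lemma}
\begin{proof}
Putting $J$ in cell $a'$ and $I$ in cell $b$ gives a vote $v\in D$ that ranks all of $J$ above all of $I$. Let $i_0$ be the highest member of $I$ in $v$, and let $j_0$ be the lowest member of $J$.

Take $i\in I\setminus\{i_0\}$ and $j\in J$. By putting $i$ and $i_0$ in cells $a$ and $b$, in either order, and $j$ in $a'$ or $b'$, we get the four orders in which $j$ is not first. Vote $v$ gives $j\,i_0\,i$. Only $j\,i\,i_0$ can be missing, so Lemma~\ref{lem:five} gives
\begin{equation}\label{eq:WI}
  W_{ji}=W_{i_0i}\qquad\text{for } i\ne i_0 .
\end{equation}
Now take $i\in I$ and $j\in J\setminus\{j_0\}$. In the same way we get the four orders of $\{i,j,j_0\}$ in which $i$ is not last, and $v$ gives $j\,j_0\,i$. Only $j_0\,j\,i$ can be missing, so $W_{j_0j}=W_{ij}$, that is,
\begin{equation}\label{eq:WJ}
  W_{ji}=W_{jj_0}\qquad\text{for } j\ne j_0 .
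\end{equation}
Fix $i_1\ne i_0$ and $j_1\ne j_0$, and let $W=W_{j_1i_1}$. By \eqref{eq:WI} and \eqref{eq:WJ}, we have $W_{ji}=W$ whenever $(i,j)\ne(i_0,j_0)$. The right-hand sides of both equations also equal $W$.

Let $O$ be the set of voters pivotal for $\{i_1,j_1\}$. It is nonempty because $[n]\in W$ and $\emptyset\notin W$. By the second part of Lemma~\ref{lem:five}, applied to the order $j_1\,i_1\,i_0$, each member of $O$ alone can enforce $i_0\succ j_1$. As $W=W_{j_1i_0}$, every set in $W$ contains $O$. Conversely, removing voters outside $O$ from $[n]$ does not affect membership in $W$. Hence $W=\{X:O\subseteq X\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arrow}]
Apply Lemma~\ref{lem:sample} with $r=3$ and a parameter $\eta$ in place of $\varepsilon$, and fix an outcome of the sampling. Let $\Gamma$ be the graph on the types occurring in $S$ in which distinct entangled types are adjacent. Call a component of $\Gamma$ \emph{active} if it has an edge or a wide type. Every entangled pair of members of $S$ lies within an active component.

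\emph{Each active component has one coalition.}
Say that $O$ \emph{governs} a type if, for some member $x$ of this type in $S$, it rules all pairs between $x$ and the other members in $S$. Any two such sets of pairs intersect, so at most one coalition governs a type. By Lemma~\ref{lem:cross}, each edge of $\Gamma$ has a coalition that governs both of its ends. Within a wide type, each triple is free and has a dictator, and triples that share a pair have the same one. So a single voter dictates all pairs within this type, and governs it. It follows that each active component $K$ has one coalition $O_K$ that governs all its types. It rules all entangled pairs within $K$, except at most one for each edge. In total there are at most $4^q$ exceptional ordered pairs.

\emph{If $K$ has a wide type or a triangle, then $|O_K|=1$.}
We have just seen this for wide types. Otherwise, the triangle consists of types $\{a_1,b_1\}$, $\{a_2,b_2\}$, $\{a_3,b_3\}$ with
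\begin{equation}\label{eq:triangle}
  a_1<a_2<a_3<b_1<b_2<b_3 .
\end{equation}
Choose respective members $x,y,z$ such that neither $\{x,y\}$ nor $\{y,z\}$ is exceptional. Then $O_K$ rules these pairs with defaults $x\succ y$ and $y\succ z$. Every order of the triple other than $zyx$ is a subsequence of $xyzxyz$, and hence occurs in $D$. By Lemma~\ref{lem:five},
\[
  \{X:O_K\subseteq X\}=W_{zy}=W_{xy}=\{X:X\cap O_K\ne\emptyset\},
\]
which forces $|O_K|=1$.

\emph{Bounding $G(S)$.}
Let $\hat p_Ok^2$ be the number of index pairs $(i,j)\in[k]^2$ such that $O$ rules $\{x_i,x_j\}$. Define $\hat p$ and $\hat p_1$ as the corresponding maxima. If an active component $K$ has $n_K$ candidates, then $O_K$ rules at most $\min(n_K^2,\hat p_{O_K}k^2)\le n_Kk\sqrt{\hat p_{O_K}}$ ordered pairs within it. Only entangled pairs can have $g>\frac12$, and always $g\le1$. Summing over the components, we get
\begin{equation}\label{eq:G1}
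  G(S)\le k^2\cdot\frac{1+\sqrt{\hat p}}2+4^q .
\end{equation}
Next, remove from $S$ the active components with $|O_K|=1$, and call the remaining set $N$. It has no wide type and no three pairwise entangled members, so $G(N)\le\alpha|N|^2$ by Lemma~\ref{lem:extremal}. Treating the pairs not within $N$ as before, we get
\begin{align}
  G(S)&\le\frac{|S|^2}2+\Big(\alpha-\frac12\Big)|N|^2+\frac{(|S|-|N|)\,k\sqrt{\hat p_1}}2+4^q\notag\\
  &\le k^2\max\Big\{\alpha,\ \frac{1+\sqrt{\hat p_1}}2\Big\}+4^q .\label{eq:G2}
\end{align}

\emph{From the sample to the domain.}
The number $\hat p_Ok^2$ is a sum of at most $k^2$ indicators. Each has mean at most $p_O$ and is correlated with at most $4k$ of them. Hence $\E\hat p_O\le p_O$ and $\operatorname{Var}(\hat p_O)\le4p_O/k$. Let $\Delta=\max_O|\hat p_O-\E\hat p_O|$. Since $\sum_Op_O\le1$, we have $\E\Delta^2\le4/k\le4\eta$, whatever the number of voters. Also, $\sqrt{\hat p}\le\sqrt p+\sqrt\Delta$ and $\sqrt{\hat p_1}\le\sqrt{p_1}+\sqrt\Delta$. Taking expectations in \eqref{eq:G1} and \eqref{eq:G2} gives both claimed inequalities, with error at most $\eta+\eta^2+(4\eta)^{1/4}$. This is below $\varepsilon$ when $\eta$ is small enough.
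\end{proof}

An anonymous rule for two or more voters has $p_1=0$, and $(2\alpha-1)^2>\frac1{61}$. Together with Theorem~\ref{thm:double}, this locates the threshold for Arrow's theorem.

\begin{corollary}\label{cor:arrow}
For each $n\ge2$, the highest outer diversity of a domain over $m$ candidates that has an anonymous Arrovian rule for $n$ voters tends to $\alpha$ as $m\to\infty$. For each $\varepsilon>0$ and all sufficiently large $m$, if $\out(D)>\alpha+\varepsilon$, then under every Arrovian rule on $D$ one voter dictates more than $\frac1{61}$ of all pairs.
\end{corollary}

On a Condorcet domain, the majority of three voters is an Arrovian rule with $p=0$. So the first inequality of Theorem~\ref{thm:arrow} shows that $\GScat$ is asymptotically optimal.

\begin{corollary}
The highest outer diversity of a Condorcet domain over $m$ candidates tends to $\frac12$ as $m\to\infty$.
\end{corollary}

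\subsection{Strategyproof Rules}

Choice rules for different agendas need not be consistent with one another. This freedom raises the threshold from $\alpha$ to $\frac7{12}$.

\begin{theorem}\label{thm:gs}
For every $\varepsilon>0$ there are $\delta>0$ and $m_0$ such that each domain $D$ over $m\ge m_0$ candidates with $\out(D)>\frac7{12}+\varepsilon$ has at least $\delta m^3$ free triples. On each of these agendas, every unanimous, strategyproof choice rule is dictatorial.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. Apply Lemma~\ref{lem:sample} with $r=3$ and $\varepsilon/2$, and let $\delta=\varepsilon/(2k^3)$. Suppose that there are fewer than $\delta m^3$ free triples. Then the sample contains one with probability at most $6\delta\binom k3\le\varepsilon/2$. If it contains none, then $S$ has no wide type, and $G(S)\le\frac7{12}k^2$ by Lemma~\ref{lem:extremal}. As $G(S)\le k^2$ always holds, we get $\out(D)\le\frac7{12}+\varepsilon$, a contradiction. The last claim is the Gibbard--Satterthwaite theorem.
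\end{proof}

Theorem~\ref{thm:riffle} gives the matching lower bound.

\begin{corollary}
For each $n\ge2$, the highest outer diversity of a domain over $m$ candidates that has an anonymous, unanimous, strategyproof choice rule for $n$ voters on every agenda tends to $\frac7{12}$ as $m\to\infty$.
\end{corollary}

\subsection{Supermajorities}

The rule from Theorem~\ref{thm:double} favors a default ranking. One may instead treat all candidates alike and only ask that large majorities do not form cycles. For the quota of two thirds, this leads to the same constant.

\begin{lemma}\label{lem:rotations}
For every $\ell\ge3$ there is $r$ with the following property. Let $D$ realize $S$, and let each type in $S$ have at least $r$ members. If $S$ has a wide type, then there are $\ell$ candidates on which $D$ contains all cyclic shifts of some order. If $S$ has three types as in \eqref{eq:triangle}, then there are four such candidates.
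\end{lemma}

\begin{theorem}
For each $\varphi\in[\frac23,\frac34)$, the highest outer diversity of a $\varphi$-acyclic domain over $m$ candidates tends to $\alpha$ as $m\to\infty$. For each fixed $\varphi\in[\frac34,1)$, it is at most $\frac7{12}+o(1)$.
\end{theorem}
\begin{proof}
The $\ell$ cyclic shifts of an order of $\ell$ candidates yield a cycle in which each comparison is supported by a fraction $1-\frac1\ell$ of the voters. Choose $\ell$ with $1-\frac1\ell>\varphi$, and apply Lemma~\ref{lem:sample} with $r$ from Lemma~\ref{lem:rotations}. If $D$ is $\varphi$-acyclic, then $S$ has no wide type. If $\varphi<\frac34$, then it also has no three pairwise entangled members. Lemma~\ref{lem:extremal} gives both upper bounds, and Theorem~\ref{thm:double} gives the lower bound.
\end{proof}

\section{Conclusions}

Outer diversity separates the Condorcet paradox, Arrow's theorem, and the Gibbard--Satterthwaite theorem. For many candidates, the corresponding requirements can be met up to outer diversity $\frac12$, $\alpha$, and $\frac7{12}$, and no further. In these three cases, a voter with a random ranking has to give up $25\%$, about $21.8\%$, and about $20.8\%$ of the comparisons. In particular, Condorcet domains are not the most diverse ones that allow anonymous Arrovian aggregation, but any fixed gain over them requires vetoes on a positive fraction of the pairs.

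Our upper bounds are asymptotic. They do not settle whether $\GScat$ is the most diverse Condorcet domain for each number of candidates. We also leave open the limits for quotas of $\frac34$ and above, and the exact size of the jump at $\alpha$, for which $\frac1{61}$ is only a lower bound.

\appendix

\section{Missing Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sample}}

Let $q=\lceil16/\varepsilon\rceil$ and $k=\lceil12r2^q/\varepsilon\rceil$. Below, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in $D$.

\paragraph{Rounding.}
Generate a random vote from independent uniform numbers $U_x$, and let $v$ be a closest vote in $D$. Put
\[
  Y_x=\lceil qU_x\rceil,\qquad Z_x=\lceil q\cdot\mathrm{pos}_v(x)/m\rceil,\qquad V_x=(Y_x,Z_x)\in[q]^2,
\]
where $\mathrm{pos}_v(x)\in[m]$ is the position of $x$ in $v$. Let $\chi(V_x,V_y)$ be $1$ if $(Y_x-Y_y)(Z_x-Z_y)>0$, and $-1$ otherwise. Let $\bar\chi$ be its average over all $(x,y)\in C^2$. Two independent random candidates are equal with probability $1/m$. They are distinct with equal $Y$-values with probability at most $1/q$, and the same holds for the $Z$-values. Hence
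\[
  \E\bar\chi\ge\out(D)-4/q-2/m .
\]

\paragraph{Conditioning.}
Let $y_1,y_2,\ldots$ be uniformly random candidates, independent of each other and of the $U_x$. Let $\omega_t=(y_1,\ldots,y_t,V_{y_1},\ldots,V_{y_t})$. The conditional entropies
\[
  h_t=H(V_{y_{t+1}}\mid\omega_t,y_{t+1})
\]
lie in $[0,2\ln q]$ and do not increase with $t$. So, for $R=\lceil\sqrt m\,\rceil$, some $t\in\{0,k,\ldots,(R-1)k\}$ satisfies $h_t-h_{t+k}\le(2\ln q)/R$. Fix this $t$ and write $\omega=\omega_t$.

Given $\omega$, let $\nu_x$ be the law of $V_x$. For a tuple $\mathbf x=(x_1,\ldots,x_k)\in C^k$, compare the conditional joint law of $V_{x_1},\ldots,V_{x_k}$ with $\nu_{x_1}\otimes\cdots\otimes\nu_{x_k}$, and let $e(\mathbf x)$ be their total variation distance. By the chain rule, the relative entropy of the first law with respect to the second, averaged over $\omega$ and $\mathbf x$, is
\[
  \sum_{i=0}^{k-1}(h_t-h_{t+i})\le\frac{2k\ln q}R=o(1).
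\]
Next, let $e'(x)$ be the total variation distance between the conditional law of $Y_x$ and the uniform law. The $Y_x$ are independent of each other and of the $y_i$, so the mutual informations satisfy
\[
  \frac1m\sum_{x\in C}I(Y_x;\omega)\le\frac1m\,I\big((Y_x)_{x\in C};\omega\big)\le\frac{2t\ln q}m=o(1).
\]
Let $\mathrm{err}(\omega)$ be the average of $e(\mathbf x)$ plus the average of $e'(x)$. By the inequalities of Pinsker and Jensen, $\E\,\mathrm{err}(\omega)\le\zeta^2$ for some positive $\zeta=o(1)$. Thus we can fix a value of $\omega$, of positive probability, such that $\E[\bar\chi\mid\omega]-\mathrm{err}(\omega)/\zeta\ge\E\bar\chi-\zeta$. Since $|\bar\chi|\le1$, this gives
\[
  \mathrm{err}(\omega)\le\zeta(2+\zeta)=o(1)\qquad\text{and}\qquad\E[\bar\chi\mid\omega]\ge\out(D)-4/q-o(1).
\]

\paragraph{The placement.}
Let $T_x$ consist of the cells $z$ with $\nu_x(Z_x=z)\ge q^{-2}$. It is nonempty, and $\nu_x(Z_x\notin T_x)\le1/q$. By changing $\nu_x$ by at most $1/q+e'(x)$ in total variation, we get a law $\nu'_x$ whose first coordinate is uniform and whose second coordinate lies in $T_x$. Independently for each $x$, draw $(Y'_x,Z'_x)$ from $\nu'_x$, and then draw $U'_x$ uniformly from $((Y'_x-1)/q,\,Y'_x/q]$. The types $T_x$ and the pairs $(U'_x,Z'_x)$ form our placement.

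For $x\ne y$, the value $g(x,y)$ is at least the mean of $\chi$ under $\nu'_x\otimes\nu'_y$. On average over $(x,y)\in C^2$, this product law is within total variation distance $2/q+o(1)$ of the conditional law of $(V_x,V_y)$, because passing to two coordinates of $\mathbf x$ cannot increase the distance $e(\mathbf x)$. As $|\chi|=1$ and $\chi(V_x,V_x)=-1$, we obtain
\begin{equation}\label{eq:GC}
  G(C)/m^2\ge\out(D)-8/q-o(1).
\end{equation}

\paragraph{The sample.}
By Markov's inequality, with probability $1-o(1)$ the candidates $x_1,\ldots,x_k$ are distinct and satisfy $e(\mathbf x)<q^{-2k}$. If this fails, let $S=\emptyset$. Otherwise, each choice of cells from their types has probability at least $q^{-2k}$ under the product of the $\nu_{x_i}$, and so has positive probability given $\omega$. Hence it occurs in some vote of $D$, that is, $D$ realizes $\{x_1,\ldots,x_k\}$. We form $S$ by deleting the types with fewer than $r$ members, which removes at most $r2^q$ candidates.

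With the convention $g(x,x)=0$, the sum $\sum_{i\ne j}g(x_i,x_j)$ has mean $k(k-1)G(C)/m^2$. The deletion changes it by at most $2r2^qk$. By \eqref{eq:GC},
\[
  \frac{\E\,G(S)}{k^2}\ge\out(D)-\frac8q-\frac{1+2r2^q}k-o(1)\ge\out(D)-\frac{3\varepsilon}4-o(1),
\]
which proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:extremal}}

For a candidate $x$ whose type is not wide, let $\theta_x=\frac12+s_x=\PP(Z_x=\min T_x)$ and $t_x=|s_x|$.

\paragraph{Pairs that are not entangled.}
Suppose, by symmetry, that no cell of $T_x$ lies strictly between two cells of $T_y$. Let $A$ be the event $Z_x\le\min T_y$, and let $\theta=\PP(A)$. We have $Z_x\le Z_y$ on $A$, and $Z_x\ge Z_y$ outside $A$. Therefore
\[
  g(x,y)\le2\,\E\big[(1-2U_x)\mathbf 1_A\big]\le2\theta(1-\theta)\le\tfrac12 ,
\]
where the second inequality holds because the expectation is largest for $A=\{U_x<\theta\}$. This proves the first claim. If neither type is wide, then $\theta\in\{0,\theta_x,1\}$, and so
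\begin{equation}\label{eq:nonedge}
  g(x,y)\le\tfrac12-2\min(t_x,t_y)^2 .
\end{equation}

\paragraph{Entangled pairs.}
From now on no type is wide. Up to symmetry, an entangled pair has $T_x=\{a,b\}$ and $T_y=\{a',b'\}$ with $a<a'<b<b'$. For the events $B=\{Z_x=b\}$ and $B'=\{Z_y=a'\}$, we have
\[
  g(x,y)=2\,\E\big[\sgn(U_x-U_y)\,\mathbf 1_B\mathbf 1_{B'}\big].
\]
The sign is nondecreasing in $U_x$ and nonincreasing in $U_y$. Hence the expectation does not decrease if we replace $B$ by the equally likely event $\{U_x\ge\theta_x\}$, and then $B'$ by $\{U_y<\theta_y\}$. So $g(x,y)$ is at most the value in \eqref{eq:cross}. For $s_x\le s_y$ this value is $\Phi(s_x,s_y)$. For $\sigma=s_x-s_y>0$ it is $\Phi(s_x,s_y)-2\sigma(1-\sigma)$. In both cases,
\begin{equation}\label{eq:edge}
  g(x,y)\le\Phi(s_x,s_y).
\end{equation}

\paragraph{The second claim.}
Let $k=|S|\ge1$. The value $\Phi(s_x,s_y)$ exceeds the bound in \eqref{eq:nonedge} by $|s_x-s_y|(1-2\max(t_x,t_y))\ge0$, so \eqref{eq:edge} holds for all pairs. Moreover, $\Phi(s,s)\ge0$ and $\sum_{x,y}s_xs_y\ge0$. Thus
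\[
  G(S)\le\sum_{x,y\in S}\Phi(s_x,s_y)\le\frac{k^2}2+\sum_{x,y\in S}\big(|s_x-s_y|-2(s_x-s_y)^2\big).
\]
The last sum is invariant under translation, so we may assume that its arguments $s_1\le\cdots\le s_k$ add up to zero. It then equals
\[
  \sum_{i=1}^k\big(2(2i-k-1)s_i-4ks_i^2\big)\le\sum_{i=1}^k\frac{(2i-k-1)^2}{4k}=\frac{k^2-1}{12}.
\]

\paragraph{The third claim.}
Let $H$ be the graph of entangled pairs in $S$, which has no triangles. Let $\Psi$ be the sum, over all $(x,y)\in S^2$, of
\[
  \begin{cases}
    t_x+t_y-2t_xt_y-2t_x^2-2t_y^2&\text{if } xy\text{ is an edge of }H,\\
    -2\min(t_x,t_y)^2&\text{otherwise, including }x=y .
  \end{cases}
\]
Since $t_x,t_y\le\frac12$, we have $|s_x-s_y|+2s_xs_y\le t_x+t_y-2t_xt_y$. So \eqref{eq:nonedge} and \eqref{eq:edge} give $G(S)\le k^2/2+\Psi$. We show that $\Psi\le(\alpha-\frac12)k^2$ for every triangle-free $H$ and all $t_x\ge0$. Lowering a value $t_x>\frac14$ to $\frac14$ decreases no term, so we assume $t_x\le\frac14$ for all $x$.

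We first make $H$ complete bipartite, by a weighted version of an argument of \citet{erdos}. Adding an edge $xy$ increases $\Psi$ by $2w_{xy}$, where $w_{xy}=(t_x+t_y)(1-2\max(t_x,t_y))$. Put $w_x=t_x(1-2t_x)$. As $t(1-2t)$ increases on $[0,\frac14]$, we have
\[
  0\le\max(w_x,w_y)\le w_{xy}\le w_x+w_y .
\]
Let $J$ be the neighborhood of a vertex of maximum degree, and let $I=S\setminus J$. There are no edges within $J$. Each $x\in I$ has degree at most $|J|$, so its number $d_x$ of neighbors in $I$ is at most its number of non-neighbors in $J$. The edges within $I$ have total weight at most $\sum_{x\in I}d_xw_x$, and the missing edges between $I$ and $J$ have at least this total weight. Hence we may replace $H$ by the complete bipartite graph between $I$ and $J$.

If a part is empty, then $\Psi\le0$. Otherwise let $\rho=|I|/k\in(0,1)$. Arrange the values $t_x$ for $x\in I$ as a nonincreasing step function $t$ on $[0,\rho]$, with steps of length $1/k$. Define $t'$ on $[0,1-\rho]$ from $J$ in the same way. With $X=2\int t$ and $Y=2\int t'$, we have
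\[
  \frac\Psi{k^2}=(1-\rho)X+\rho Y-XY-4\int_0^\rho(1-\rho+z)\,t(z)^2\,dz-4\int_0^{1-\rho}(\rho+z)\,t'(z)^2\,dz .
\]
Let $\lambda=\ln\frac1{1-\rho}$ and $\mu=\ln\frac1\rho$. Note that $\lambda\mu\le\frac\rho{1-\rho}\cdot\frac{1-\rho}\rho=1$. We apply the Cauchy--Schwarz inequality to both integrals, and then maximize the resulting concave quadratic function of $X$ and $Y$. This gives
\begin{equation}\label{eq:quad}
  \frac\Psi{k^2}\le(1-\rho)X+\rho Y-XY-\frac{X^2}\lambda-\frac{Y^2}\mu
  \le\frac{(1-\rho)^2\lambda+\rho^2\mu-\rho(1-\rho)\lambda\mu}{4-\lambda\mu}.
\end{equation}

It remains to optimize over $\rho$. Let $L=\ln2$ and $\beta=4\rho(1-\rho)\in(0,1]$. We have
\[
  \lambda=\rho\int_0^1\frac{dz}{1-\rho z},\qquad
  \mu=(1-\rho)\int_0^1\frac{dz}{1-(1-\rho)z},\qquad
  2L=\int_0^1\frac{dz}{1-z/2}.
\]
For fixed $z\in[0,1]$, the function $\rho\mapsto(1-\rho)/(1-\rho z)$ is concave. So its values at $\rho$ and $1-\rho$ add up to at most $1/(1-z/2)$, and integrating gives
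\[
  (1-\rho)^2\lambda+\rho^2\mu\le\beta L/2 .
\]
Also, $(1-\rho z)(1-(1-\rho)z)\le(1-z/2)^2$, so the Cauchy--Schwarz inequality gives $\lambda\mu\ge\beta L^2$. Substituting both bounds into \eqref{eq:quad}, we conclude that
\[
  \frac\Psi{k^2}\le\frac\beta4\cdot\frac{2L-\lambda\mu}{4-\lambda\mu}
  \le\frac{\beta(2L-\beta L^2)}{4(4-\beta L^2)}
  \le\frac{2L-L^2}{4(4-L^2)}=\frac L{8+4L}=\alpha-\frac12 .
\]
The last inequality holds because, for $\beta\in(0,1]$, the numerator increases and the denominator decreases with $\beta$.\qed

\subsection{Proof of Lemma~\ref{lem:rotations}}

Consider a wide type, choose three of its cells, and fix an auxiliary linear order on its members. Through this order, the restriction of $D$ to any $\ell$ members becomes a set of permutations of $[\ell]$, which we regard as their color. By Ramsey's theorem, for any $N$ and sufficiently large $r$, there are $3N$ members all of whose $\ell$-subsets have the same color. Split them into $N$ consecutive triples, and take a vote of $D$ that puts the three members of each triple in the three cells.

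If $N$ is large enough, then three applications of the Erd\H{o}s--Szekeres theorem on monotone subsequences leave $\ell$ triples on which the vote orders each cell monotonically. Two of the cells have the same direction. By reversing the auxiliary order if needed, we may assume that it is increasing. For $0\le j<\ell$, take the member in the later of these two cells from each of the first $j$ triples, and the member in the earlier cell from each of the others. The vote orders these $\ell$ candidates as $(j+1,\ldots,\ell,1,\ldots,j)$. So the common color contains all cyclic shifts.

Now consider three types as in \eqref{eq:triangle}. Choose two members $x,x'$ of the first type, two members of the second type, and a member $z$ of the third. Put $x$ and $x'$ in cell $b_1$, and $z$ in cell $a_3$. For each of the four ways of assigning cells to the members of the second type, fix a corresponding vote of $D$. Two of these votes order $x$ and $x'$ alike, say $x\succ x'$. Some member $y$ of the second type is in cell $a_2$ in one of them and in cell $b_2$ in the other. This gives the orders $y\,z\,x\,x'$ and $z\,x\,x'\,y$. Assigning $(x,x',y,z)$ to the cells $(a_1,b_1,b_2,b_3)$ and $(b_1,a_1,a_2,a_3)$ gives $x\,x'\,y\,z$ and $x'\,y\,z\,x$. These are all four cyclic shifts.\qed

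\end{document}
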